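# Universality of merit-function neural networks for convex programs with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard neural network for a convex cone program is the gradient flow of the squared KKT residual. We show that such networks can emulate arbitrary gradient flows. Given a $C^1$ potential on a ball and a tolerance, we construct a strictly feasible convex program with a linear objective and a compact feasible set. When the multiplier starts near zero, the primal state follows the gradient flow of the potential within that tolerance, after a transient and a constant change of time scale, for as long as it stays in the ball. Two smooth convex inequalities suffice for every scalar merit function that is $C^1$ near the pair $(1,0)$. One nonlinear second-order cone constraint suffices for the generalized Fischer–Burmeister (FB) function with any $p>1$. For the generalized FB function the data can even be linear. This holds over products of three-dimensional second-order cones when $1<p<3/2$ or $p>3$, and over products of semidefinite cones of order $n\ge3$ exactly when $p\neq2$.

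**Keywords:** Neural network; Generalized FB function; Universality; Second-order cone; Semidefinite cone

## 1. Introduction

We consider the convex cone program

$$
\min\ f(x)\quad\text{s.t.}\quad X(x):=-g(x)\in\mathcal K. \tag{1}
$$

Here $f:\mathbb R^d\to\mathbb R$ is smooth and convex, and $g$ is a smooth $\mathcal K$-convex mapping into a Euclidean space $V$. The cone $\mathcal K$ is a product of second-order cones

$$
\mathcal K^n=\{(v_1,v_2)\in\mathbb R\times\mathbb R^{n-1}:\|v_2\|\le v_1\}
$$

or of cones $\mathbb S^n_+$ of positive semidefinite matrices.

A common neural network for (1) is obtained by rewriting the KKT conditions as equations, with the help of a complementarity function, and following the negative gradient of the squared residual. Networks of this kind and close variants have been built from the FB function [7], smoothed projections [10,14] and discrete-type complementarity functions [15]. Miao, Chen and Ko [11] used the generalized FB function

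$$
\phi_p(X,z)=(|X|^p+|z|^p)^{1/p}-X-z,\qquad p>1.
$$

Its merit function $\psi_p=\frac12\|\phi_p\|^2$ is smooth on second-order cones for $1<p<4$, by a theorem of Pan, Kum, Lim and Chen [12]. The aim in [11] is a network that solves (1) from an arbitrary initial state. That paper ends by asking what happens for general $p$ and for other complementarity functions.

The stability theorems for these networks are mostly local. Global information is available for affine constraints. There, stationary points of the merit function are solutions under monotonicity assumptions, both for $p=2$ [3,17,18] and for every $p$ on the nonnegative orthant [2]. A recent global stability theorem for FB multiplier dynamics also concerns affine constraints [9]. With nonlinear constraints, multipliers of the wrong sign can destroy the convexity of the Lagrangian, which is the reason for the sign-constrained reformulation in [4].

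This leaves a basic question: what does the convexity of (1) imply about the motion of the network away from the solution? We prove that in the following cases the network is *universal*, meaning that from a multiplier near zero it can reproduce any gradient field on a ball to any accuracy.

* **Nonlinear constraints** (Theorem 4.1). Two convex inequalities suffice for any scalar merit function that is $C^1$ near $(1,0)$. One second-order cone constraint suffices for $\psi_p$ with any $p>1$.
* **Linear second-order cone programs** (Theorem 4.2(a)). The $\psi_p$-network is universal over products of $\mathcal K^3$ if $1<p<3/2$ or $p>3$. This range includes the exponents $4$ and $7$ tested in [11].
* **Linear semidefinite programs** (Theorem 4.2(b)). For each $n\ge3$, the $\psi_p$-network is universal over products of $\mathbb S^n_+$ if and only if $p\ne2$.

Universality is much stronger than the existence of a false equilibrium. Any number of trapping regions can be placed at prescribed positions, and the paths leading to them can be prescribed too. The emulation uses no auxiliary primal variables, has no time limit, and tolerates small persistent errors.

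Results of a similar type are known for competing species [13] and potential wells [16]. We are not aware of one for networks that solve convex programs. Our proofs use the classical separation of slow and fast variables [6], and adapt the smoothing and differentiation argument of Leshno, Lin, Pinkus and Schocken [8] to positive weights. The main new step is to show that one affine cone constraint can act as a hidden neuron, with an activation function that we can analyze.

Section 2 collects facts on matrix powers. Section 3 defines the model and computes its slow dynamics. Section 4 proves the universality theorems. Section 5 gives two examples, and Section 6 states what remains open.

## 2. Preliminaries

The space $\mathbb S^n$ of real symmetric matrices carries the trace inner product. We write $E_{ij}$ for the matrix units, $[A]$ for the leading principal submatrix of order $n-1$, and $\oplus$ for block-diagonal sums. The mapping

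$$
(v_1,v_2,v_3)\mapsto\frac1{\sqrt2}\begin{pmatrix}v_1+v_2&v_3\\ v_3&v_1-v_2\end{pmatrix}
$$

is an isometry and a positive multiple of a Jordan isomorphism. Since $\phi_p$ is positively homogeneous, we may identify $\mathcal K^3$ with $\mathbb S^2_+$.

Let $\theta[s,t]=(|s|^p-|t|^p)/(s-t)$, with the derivative of $|t|^p$ used when $s=t$. For $X\succ0$ put

$$
\Theta(X,W)=(X^p+W)^{1/p}-X,
$$

so that $\phi_p(X,z)=\Theta(X,|z|^p)-z$.

**Lemma 2.1.** *The mapping $A\mapsto|A|^p$ is $C^1$. If $A$ has eigenvalues $\mu_i$ and orthonormal eigenvectors $n_i$, then its derivative $\mathcal D_A$ satisfies*

$$
\langle B,\mathcal D_AC\rangle=\sum_{i,j}\theta[\mu_i,\mu_j]\,(n_i^TBn_j)(n_i^TCn_j). \tag{2}
$$

*For $A\succ0$, the same formula with reciprocal weights gives $\mathcal D_A^{-1}$. The mapping $\Theta$ is analytic where $X\succ0$ and $X^p+W\succ0$, and $D_W\Theta=\mathcal D_{X+\Theta}^{-1}$. If $W\succeq0$, then $\Theta(X,W)\succeq0$.*

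**Proof.** These are the Daleckii–Krein formula, the analytic functional calculus and the Löwner–Heinz inequality. See [1, Chapter V]. □

We also use the perturbation theory of a simple eigenvalue [5, Chapter II]. For $A$ near $0$,

$$
E_{nn}+A=Q\,(M\oplus\mu)\,Q^T, \tag{3}
$$

where $Q,M,\mu$ are analytic in $A$, $Q$ is orthogonal, and $Q=I$ at $A=0$. Up to $O(\|A\|^2)$, we have $M=[A]$ and $\mu=1+A_{nn}$, and the last column of $Q$ is $(A_{1n},\dots,A_{n-1,n},1)^T$.

**Lemma 2.2.** *Let $X\in\mathbb S^{n-1}$ and $W\in\mathbb S^n$ range over compact sets on which $X\succ0$ and $W\succeq0$. Write*

$$
W=\begin{pmatrix}[W]&w\\ w^T&W_{nn}\end{pmatrix},\qquad W^\sharp=\begin{pmatrix}0&w\\ w^T&W_{nn}/p\end{pmatrix}.
$$

*Then, as $\Lambda\to\infty$,*

$$
\Theta(X\oplus\Lambda,W)=\big(\Theta(X,[W])\oplus0\big)+\Lambda^{1-p}W^\sharp+O(\Lambda^{-p}).
$$

*The first derivatives of the remainder in $(X,W,\Lambda)$ are also $O(\Lambda^{-p})$.*

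**Proof.** Put $\tau=\Lambda^{-p}$ and apply (3) to $A=\tau((X^p\oplus0)+W)$. The $p$th root of $(X\oplus\Lambda)^p+W$ is

$$
Q\big((M/\tau)^{1/p}\oplus0\big)Q^T+\Lambda\,\mu^{1/p}QE_{nn}Q^T.
$$

The matrix $M/\tau$ is analytic in $(X,W,\tau)$ and equals $X^p+[W]\succ0$ at $\tau=0$. Hence the first term is $\big((X^p+[W])^{1/p}\oplus0\big)+\tau A_1$, and the second is $\Lambda(E_{nn}+\tau W^\sharp+\tau^2A_2)$, with $A_1,A_2$ analytic in $(X,W,\tau)$. Since $\Lambda\tau^2\le\tau$, the assertion follows. □

For $0\prec X\in\mathbb S^{n-1}$ and $z\in\mathbb S^n$, define

$$
J(X,z)=\Theta\big(X,[\,|z|^p]\big),\qquad R(X,z)=z-\big(J(X,z)\oplus0\big).
$$

Thus $-R(X,z)$ is the limit of $\phi_p(X\oplus\Lambda,z)$. Put $\varrho_0=3^{-1/(p-1)}$. We call $H\in\mathbb S^n$ a *border* if $[H]=0$ and $\|H\|\le\varrho_0/8$. A border satisfies $\langle H,R\rangle=\langle H,z\rangle$, and therefore

$$
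\tfrac12\|R\|^2-\langle H,z\rangle=\tfrac12\|R-H\|^2-\tfrac12\|H\|^2. \tag{4}
$$

**Lemma 2.3.** *Let $X\succeq I$. Then $\|D_zR-I\|\le1/3$ on the ball $\|z\|\le\varrho_0$. For a border $H$, the equation $R(X,z)=H$ has a unique solution in this ball. It has the form $z=H+(Y_H(X)\oplus0)$, where*

$$
Y_H(X)\succeq0,\qquad \|Y_H(X)\|\le\lambda_{\min}(X)^{1-p}(2\|H\|)^p.
$$

**Proof.** Lemma 2.1 gives $J\succeq0$ and $\|D_zJ\|\le(\|z\|/\lambda_{\min}(X))^{p-1}\le1/3$. Also $J(X,0)=0$. Hence $z\mapsto H+(J(X,z)\oplus0)$ is a contraction of the ball into itself, and its fixed point has $\|z\|\le2\|H\|$. The bound on $Y_H(X)=J(X,z)$ follows from the bound on $D_zJ$. □

## 3. Neural network model and its slow dynamics

A *merit function* is a function $\psi\ge0$ on $V\times V$ that vanishes exactly when $X\in\mathcal K$, $z\in\mathcal K$ and $\langle X,z\rangle=0$. Put

$$
L(x,z)=\nabla f(x)-DX(x)^*z,\qquad \Psi(x,z)=\tfrac12\|L(x,z)\|^2+\psi(X(x),z).
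$$

The zeros of $\Psi$ are the KKT pairs of (1). The network is

$$
\dot u=-\nabla\Psi(u),\qquad u=(x,z). \tag{5}
$$

For $\psi=\psi_p$, this is the model of [11] without equality constraints. For every $p>1$, its energy is $C^1$ wherever $X(x)\in\operatorname{int}\mathcal K$.

We allow errors in the dynamics, so uniqueness of solutions is not needed. A *$\delta$-trajectory* is a locally Lipschitz curve $u$ on an interval $[0,t_1)$, $t_1\le\infty$, with $\|z(0)\|\le\delta$ and $\|\dot u+\nabla\Psi(u)\|\le\delta$. All inequalities involving time derivatives are understood almost everywhere.

**Definition 3.1.** Let $D\subset\mathbb R^d$ be a closed ball, $U\in C^1(D)$ and $\varepsilon>0$. Program (1) *$\varepsilon$-emulates $U$* if the following conditions hold.

(a) The objective is $f(x)=\lambda x_1$ with $\lambda>0$, the feasible set is compact, and $X(D)\subset\operatorname{int}\mathcal K$.

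(b) There are $\kappa,\delta,t_0>0$ and a compact set $Z\subset V$, with $\Psi$ of class $C^1$ near $D\times Z$, such that every $\delta$-trajectory whose $x$-component lies in $D$ satisfies $z(t)\in Z$ and

$$
\|x(t)-x(0)\|\le\varepsilon\quad(t\le t_0),\qquad \|\dot x+\kappa\nabla U(x)\|\le\kappa\varepsilon\quad(t\ge t_0).
$$

The network is *universal* on a class of programs if, for all $d,D,U,\varepsilon$, some program in the class $\varepsilon$-emulates $U$.

**Proposition 3.1.** *Suppose that the network is universal on a class. Let $D_1,\dots,D_m$ be disjoint closed balls with centers $q_i$, and let $\gamma>0$. Then there are a program in the class and a number $\delta>0$ with the following properties.*

(a) *Every $\delta$-trajectory on $[0,\infty)$ with $x(0)\in D_i$ is bounded, keeps $x(t)$ in a compact set of strictly feasible points, and satisfies $\limsup_{t\to\infty}\|x(t)-q_i\|\le\gamma$.*

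(b) *For each $i$, there is an equilibrium with $\|x-q_i\|\le\gamma$ that is not a KKT pair.*

**Proof.** Decrease $\gamma$ so that the balls $D_i'$, obtained by increasing the radii by $\gamma$, are still disjoint. Let $D$ contain them in its interior. Choose $U$ equal to $\frac12\|x-q_i\|^2$ on $D_i'$, and take $\varepsilon=\gamma/2$. Until time $t_0$, the point $x$ moves by at most $\gamma/2$. Afterwards, while $x\in D_i'\setminus\{q_i\}$,

$$
\frac d{dt}\|x-q_i\|\le-\kappa\big(\|x-q_i\|-\gamma/2\big).
$$

So $x$ never leaves $D_i'$, and (a) follows.

An exact trajectory from $(q_i,0)$ exists for all time, by Peano's theorem and this bound. Along it, $\int_0^\infty\|\nabla\Psi\|^2dt<\infty$, so one of its limit points is an equilibrium. This point is strictly feasible and $\nabla f\neq0$, so it is not a KKT pair. □

In the rest of this section, $\psi=\psi_p$ and $D$ is fixed. The next definition describes the contribution of one affine constraint. The symbol $\partial_1$ means $\partial/\partial x_1$.

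**Definition 3.2.** A function $F\in C^1(D)$ is *realizable in $\mathbb S^n$* if there are $\varrho>0$ and, for all small $\lambda>0$, affine mappings $X_\lambda:\mathbb R^d\to\mathbb S^n$, positive definite on $D$, such that

$$
G_\lambda(x,z):=\psi_p(X_\lambda(x),z)-\lambda\langle\partial_1X_\lambda,z\rangle=c_\lambda+\tfrac12\|r_\lambda(x,z)\|^2+\eta_\lambda\Gamma_\lambda(x,z) \tag{6}
$$

on $\Omega=D\times\{\|z\|\le\varrho\}$, with the following properties.

(a) The numbers $c_\lambda$ and $\eta_\lambda$ are constants, and $0<\eta_\lambda\to0$ as $\lambda\to0$.

(b) The mappings $r_\lambda:\Omega\to\mathbb S^n$ and $\Gamma_\lambda:\Omega\to\mathbb R$ converge in $C^1(\Omega)$ to limits $r$ and $\Gamma$, with $\|D_zr-I\|\le1/3$ and $\|r(x,0)\|\le\varrho/8$.

(c) $F(x)=\Gamma(x,z_*(x))$, where $r(x,z_*(x))=0$.

By the contraction principle and the implicit function theorem, (b) makes $z_*$ well defined and $C^1$.

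**Lemma 3.1.** *Let $F$ be realizable and $\varepsilon>0$. For every sufficiently small $\lambda$ there is $t_0$ with the following property, where $\eta=\eta_\lambda$. If a Lipschitz curve $(x,z)$ in $\Omega$ satisfies*

$$
\|z(0)\|\le\eta^2,\qquad\|\dot x\|\le\eta^2,\qquad\|\dot z+\nabla_zG_\lambda\|\le\eta^2,
$$

*then $\|z(t)\|\le3\varrho/4$ throughout, and $\|\nabla_xG_\lambda-\eta\nabla F(x)\|\le\varepsilon\eta$ for $t\ge t_0$.*

**Proof.** All estimates below are uniform over the curves, and $o(\cdot)$ refers to $\lambda\to0$. Put $M=D_zr_\lambda$. For small $\lambda$ we have $\|M-I\|\le1/2$. Hence $MM^*\succeq I/4$ and

$$
\|z-z'\|\le2\|r_\lambda(x,z)-r_\lambda(x,z')\|. \tag{7}
$$

Let $v(t)=r_\lambda(x(t),z(t))$ and $q_\lambda=(M^*)^{-1}\nabla_z\Gamma_\lambda$. By (6),

$$
\dot v=-MM^*(v+\eta q_\lambda)+O(\eta^2). \tag{8}
$$

It follows that $\|v(t)\|\le e^{-t/4}\|v(0)\|+O(\eta)$. Taking $z'=0$ in (7) gives $\|z(t)\|\le\varrho/2+o(1)$, which proves the first assertion.

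After a time depending on $\lambda$ but not on the curve, $v=O(\eta)$. Then (7) gives $z=z_*(x)+o(1)$. Hence $q_\lambda=q(x)+o(1)$, where $q(x)$ is the value of $(D_zr^*)^{-1}\nabla_z\Gamma$ at $(x,z_*(x))$.

The function $q$ is continuous. Given $\gamma>0$, choose a $C^1$ function $\tilde q$, independent of $\lambda$, with $\|q-\tilde q\|\le\gamma$ on $D$. By (8), the curve $w=v+\eta\tilde q(x)$ satisfies

$$
\dot w=-MM^*w+O(\gamma\eta)+o(\eta),
$$

where the constant in $O(\gamma\eta)$ does not depend on $\gamma$. After a further time depending on $\lambda$, we therefore have $v=-\eta q(x)+O(\gamma\eta)+o(\eta)$. Consequently,

$$
\nabla_xG_\lambda=(D_xr_\lambda)^*v+\eta\nabla_x\Gamma_\lambda=\eta\big(\nabla_x\Gamma-(D_xr)^*q\big)+O(\gamma\eta)+o(\eta).
$$

The expression in parentheses is evaluated at $(x,z_*(x))$. It equals $\nabla F(x)$, because $Dz_*=-(D_zr)^{-1}D_xr$. Choose $\gamma$ small, and then $\lambda$ small. □

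We call a $C^1$ function $F$ on an open interval a *profile of order $n$* if $x\mapsto F(a^Tx+c)$ is realizable in $\mathbb S^n$ whenever $a_1>0$ and $a^Tx+c$ lies in that interval for all $x\in D$. Profiles will serve as activation functions.

**Lemma 3.2.** *The following functions are profiles.*

(a) *For $X_0,B\in\mathbb S^n$, on any interval where $X_0+\sigma B\succ0$,*

$$
F(\sigma)=-\big\langle B,\mathcal D_{X_0+\sigma B}^{-1}|B|^p\big\rangle .
$$

(b) *For a border $H\in\mathbb S^n$ and $X_0,P\in\mathbb S^{n-1}$ with $X_0\succeq I$ and $P\succ0$, on $(0,\infty)$,*

$$
F(\sigma)=-\langle P,Y_H(X_0+\sigma P)\rangle .
$$

(c) *For $p<3/2$, $n=2$, a border $H=h(E_{12}+E_{21})$ with $h>0$, and $\alpha_0>1$, on the interval where $\alpha:=\alpha_0-h^2\sigma^2>1$,*

$$
F(\sigma)=-2h\,\big(|H+Y_H(\alpha)E_{11}|^p\big)_{12}.
$$

**Proof.** Put $\sigma=a^Tx+c$ and $\nu=\lambda a_1$. All error terms are measured in $C^1(\Omega)$.

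(a) Write $X=X_0+\sigma B$ and take $X_\lambda=X/\nu$, so that $\lambda\partial_1X_\lambda=B$. By homogeneity and Lemma 2.1,

$$
\Theta(X/\nu,|z|^p)=\nu^{-1}\Theta(X,\nu^p|z|^p)=\nu^{p-1}\mathcal D_X^{-1}|z|^p+O(\nu^{2p-1}).
$$

Thus (6) holds with $r_\lambda=z-B$, $\eta_\lambda=\nu^{p-1}$, $\Gamma=-\langle z,\mathcal D_X^{-1}|z|^p\rangle$ and any $\varrho>8\|B\|$.

(b) Take $\varrho=\varrho_0$ and

$$
X_\lambda=\big((X_0+\sigma P)\oplus\Lambda\big)+\sigma H/\nu.
$$

Then $\lambda\partial_1X_\lambda=H+\nu(P\oplus0)$. Fix $\lambda$ and let $\Lambda\to\infty$. Applying (3) to $X_\lambda/\Lambda$ gives $X_\lambda=Q(X'\oplus\Lambda')Q^T$. In $C^1(D)$, we have $Q\to I$ and $X'\to X_0+\sigma P$, and $\Lambda'-\Lambda$ stays bounded. In particular, $X_\lambda\succ0$ on $D$ for large $\Lambda$. By orthogonal invariance and Lemma 2.2,

$$
\psi_p(X_\lambda,z)\to\tfrac12\|R(X_0+\sigma P,z)\|^2\quad\text{in }C^1(\Omega).
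$$

Choose $\Lambda=\Lambda(\lambda)$ so that the difference has norm at most $\nu^2$. By (4) and Lemma 2.3, (6) holds with $r_\lambda=R(X_0+\sigma P,z)-H$, $\eta_\lambda=\nu$ and $\Gamma=-\langle P,[z]\rangle$.

(c) Take $\varrho=\varrho_0$ and $X_\lambda=\operatorname{diag}(\alpha_0,\nu^{-2})+\sigma H/\nu$, so that $\lambda\partial_1X_\lambda=H$. Apply (3) to $\nu^2X_\lambda$ and use $\det X_\lambda=\alpha\nu^{-2}$. This gives $X_\lambda=Q\operatorname{diag}(\alpha',\Lambda')Q^T$ with

$$
Q=I+O(\nu),\qquad\Lambda'=\nu^{-2}+O(1),\qquad\alpha'=\alpha+O(\nu^2).
$$

Put $\hat z=Q^TzQ$ and $\eta_\lambda=\nu^{2p-2}$. Since $p<3/2$, we have $\langle H,z-\hat z\rangle=O(\nu)=o(\eta_\lambda)$. Lemma 2.2 and (4) now give (6) with

$$
r_\lambda=R(\alpha',\hat z)-H,\qquad r=R(\alpha,z)-H,\qquad\Gamma=-\big\langle R(\alpha,z),(|z|^p)^\sharp\big\rangle .
$$

At the zero of $r$ we have $R=H$, so $\Gamma=-2h(|z|^p)_{12}$. □

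## 4. Universality analysis

We begin with nonlinear constraints, where the choice of merit function hardly matters. Let $e=(1,1)$ for $\mathcal K=\mathbb R^2_+$, and $e=(1,0,\dots,0)$ for $\mathcal K=\mathcal K^n$.

**Theorem 4.1.** *In each of the following cases, the network (5) is universal on programs with a smooth $\mathcal K$-convex mapping $g$.*

(a) *$\mathcal K=\mathbb R^2_+$ and $\psi(X,z)=\psi^0(X_1,z_1)+\psi^0(X_2,z_2)$, where $\psi^0$ is any merit function for $\mathbb R_+$ that is $C^1$ near $(1,0)$.*

(b) *$\mathcal K=\mathcal K^n$ with $n\ge2$, the merit function $\psi$ is $C^1$ near $(e,0)$, and $\psi(e,\cdot)$ is strictly convex near $0$. This includes $\psi_p$ for every $p>1$.*

**Proof.** Put $\chi=\psi(e,\cdot)$. We first find vectors $b$, $\bar z\ne0$ and $e'\in\operatorname{int}\mathcal K$ with $\langle e',\bar z\rangle=0$, and a compact neighborhood $Z$ of $0$, such that $\psi$ is $C^1$ near $\{e\}\times Z$ and the following holds.

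(P) For every $\gamma>0$ there are $\delta_0,t_0>0$ such that each Lipschitz curve in $Z$ with $\|z(0)\|\le\delta_0$ and $\|\dot z-b+\nabla\chi(z)\|\le\delta_0$ stays away from $\partial Z$, and satisfies $\|z(t)-\bar z\|\le\gamma$ for $t\ge t_0$.

In case (b), take a small $\bar z\neq0$ orthogonal to $e'=e$. Put $b=\nabla\chi(\bar z)$ and $Z=\{\|z-\bar z\|\le2\|\bar z\|\}$. By strict convexity, $\langle\nabla\chi(z)-b,z-\bar z\rangle$ has a positive lower bound on $Z$ outside any neighborhood of $\bar z$. Differentiating $\|z-\bar z\|^2$ proves (P).

In case (a), put $\chi_0=\psi^0(1,\cdot)$ and $Z=[-\varrho,\varrho]^2$, with $\varrho$ small. Since $\chi_0\geq 0$ vanishes only at $0$, we have $\chi_0'(0)=0$ and $\bar\beta:=\max_{[0,\varrho]}\chi_0'>0$. For $0<\beta<\bar\beta$, let $\zeta(\beta)$ be the first positive root of $\chi_0'=\beta$. The function $\zeta$ is strictly increasing, so it is continuous at some point $b_1$. Put $\bar z_1=\zeta(b_1)\in(0,\varrho)$.

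The drift $b_1-\chi_0'$ is positive near $0$ and on $[0,\bar z_1)$. It is negative at the points $\zeta(\beta)$ with $\beta>b_1$, and these approach $\bar z_1$ from the right. For small $\delta_0$, the first coordinate therefore enters any prescribed neighborhood of $\bar z_1$ in bounded time and remains there. The same argument on the negative half-line gives $b_2<0$ and $\bar z_2<0$. So (P) holds, with $e'=(-\bar z_2,\bar z_1)$.

Now let $D,U,\varepsilon$ be given. By $C^1$ approximation we may assume that $U$ is a polynomial. Choose $v\in C_c^\infty(\mathbb R^d)$ with $\partial_1v=-U$ near $D$, and set

$$
Y(x)=x_1b+\kappa\Big(v(x)\frac{\bar z}{\|\bar z\|^2}-C\|x\|^2e'\Big),\qquad X(x)=e+\frac{Y(x)}\lambda,\qquad f(x)=\lambda x_1.
$$

Since $e'\in\operatorname{int}\mathcal K$, we can fix $C>0$ so large that $-D^2Y(x)[\xi,\xi]\in\mathcal K$ for all $x,\xi$ and all $\kappa>0$. Then $g=-X$ is $\mathcal K$-convex. The feasible set is compact, because $\langle e,X(x)\rangle\to-\infty$ as $\|x\|\to\infty$.

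For fixed $\kappa$ and large $\lambda$, we have $X(D)\subset\operatorname{int}\mathcal K$. Moreover, as $\lambda\to\infty$,

$$
\Psi(x,z)-\tfrac12\lambda^2\to\chi(z)-\langle\partial_1Y(x),z\rangle\quad\text{in }C^1(D\times Z).
$$

Take $\lambda$ so large that the error is at most $\kappa^2$, and put $\delta=\kappa^2$. In $D\times Z$, a $\delta$-trajectory then satisfies

$$
\dot z=b-\nabla\chi(z)+O(\kappa),\qquad
\dot x=-\kappa\Big(\frac{\langle\bar z,z\rangle}{\|\bar z\|^2}\nabla U(x)+2C\langle e',z\rangle e_1\Big)+O(\kappa^2),
$$

where $e_1$ is the first coordinate vector of $\mathbb R^d$. At $z=\bar z$, the expression in parentheses equals $\nabla U(x)$. Choose $\gamma$ small in (P), and then choose $\kappa$ small. This proves universality.

It remains to check the hypothesis of (b) for $\psi_p$. Here $\chi(z)=\frac14(k(\mu_1)+k(\mu_2))$, where $\mu_1,\mu_2$ are the spectral values of $z$ and

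$$
k(t)=\big((1+|t|^p)^{1/p}-1-t\big)^2.
$$

Since $k''(t)=2+O(|t|^{p-1})$, the function $k(t)-t^2/2$ is convex near $0$. Spectral sums of convex functions are convex, so $\chi(z)-\|z\|^2/4$ is convex near $0$. □

**Remark 4.1.** Case (b) also covers $\psi=\frac12\|\phi\|^2$ for every complementarity function $\phi$ that is $C^2$ near $(e,0)$ and has $D_z\phi(e,0)$ invertible. The natural residual and the discrete-type FB function of [15] are examples.

In Theorem 4.1 the potential is stored in a nonlinear constraint. For linear programs it must instead be assembled from profiles. Write $\Delta_hF(\sigma)=F(\sigma+h)-F(\sigma)$ for $h>0$.

**Proposition 4.1.** *Fix $p>1$ and $n\ge2$. Suppose that, for each $j\ge1$, the differences $\Delta_h^jF(\sigma)$ take both signs as $F$ ranges over the profiles of order $n$ in Lemma 3.2 and $h,\sigma$ vary. Then the $\psi_p$-network is universal on programs with affine constraints over products of $\mathbb S^n_+$.*

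**Proof.** *Step 1: approximation.* Let $\mathcal C$ be the closed convex cone in $C^1(D)$ generated by the realizable functions and all constants. We show by induction on the degree that $\mathcal C$ contains every polynomial.

Suppose that it contains all polynomials of degree less than $j$. Choose a profile having a $j$th difference of a prescribed sign. Convolution with a narrow smooth probability density gives a smooth function $\tilde F$ with the same property. By the mean value theorem for differences, $\tilde F^{(j)}(s)$ has the prescribed sign at some point $s$.

Let $a_1>0$. For small $\tau>0$, the function $\tilde F(s+\tau a^Tx)$ belongs to $\mathcal C$, because the Riemann sums of the convolution converge in $C^1(D)$. Subtract its Taylor polynomial of degree $j-1$, divide by $\tau^j$, and let $\tau\to0$. We obtain $\tilde F^{(j)}(s)(a^Tx)^j\in\mathcal C$.

Thus $\pm(a^Tx)^j\in\mathcal C$ for all $a$ in an open set. These powers span the homogeneous polynomials of degree $j$, which completes the induction. Hence $\mathcal C=C^1(D)$.

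*Step 2: construction.* Choose realizable functions $F_1,\dots,F_N$ and weights $m_k>0$ such that

$$
\max_D\Big\|\nabla U-\sum_km_k\nabla F_k\Big\|<\varepsilon/2.
$$

We include, with sufficiently small weights, $d$ functions from Lemma 3.2(a) that have $B$ indefinite and linearly independent directions $a$. Their constraints confine $x$ to $d$ independent slabs, so the feasible set below is compact.

Fix $\lambda$ so small that Lemma 3.1 applies to every $F_k$ with tolerance $\varepsilon/(4\sum_km_k)$. Denote the corresponding objects by $X_k,G_k,\eta_k,\varrho_k$, and let $t_0$ be the largest of the times given by the lemma. For $\kappa>0$ put $\rho_k=(\kappa m_k/\eta_k)^{1/2}$, and consider

$$
\min\ \lambda x_1\quad\text{s.t.}\quad\rho_kX_k(x)\succeq0,\qquad k=1,\dots,N.
$$

Write the multipliers as $z_k=\rho_kw_k$. Since $\psi_p$ is homogeneous of degree two,

$$
\Psi=\tfrac12\lambda^2+\sum_k\rho_k^2G_k(x,w_k)+\tfrac12\Big\|\sum_k\rho_k^2\,DX_k^*w_k\Big\|^2.
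$$

Take $\delta=\kappa^2$. While $x\in D$ and $\|w_k\|\le\varrho_k$ for all $k$, a $\delta$-trajectory satisfies

$$
\dot x=-\kappa\sum_k\frac{m_k}{\eta_k}\nabla_xG_k(x,w_k)+O(\kappa^2),\qquad\dot w_k=-\nabla_zG_k(x,w_k)+O(\kappa),
$$

and $w_k(0)=O(\kappa^{3/2})$. For small $\kappa$, each curve $(x,w_k)$ meets the hypotheses of Lemma 3.1. Hence no $w_k$ reaches the boundary of its ball, and $\|\dot x+\kappa\nabla U(x)\|\le\kappa\varepsilon$ for $t\ge t_0$. Before $t_0$, the point $x$ moves by $O(\kappa t_0)$, which is at most $\varepsilon$ for small $\kappa$. □

For semidefinite programs, a single profile will supply all the required signs.

**Lemma 4.1.** *If $n\ge3$ and $p\ne2$, then some profile in Lemma 3.2(b) is bounded and not monotone on $(0,\infty)$.*

**Proof.** By Lemma 2.3, every such profile extends continuously to $[0,\infty)$, is nonpositive, and tends to $0$ at infinity. It is therefore enough to arrange that $F(1)<F(0)$. We may take $n=3$, since replacing $X_0,P,H$ by $I\oplus X_0$, $I\oplus P$, $0\oplus H$ does not change $F$.

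*Case 1: $p>2$.* Take

$$
X_0=\begin{pmatrix}1&0\\0&\ell\end{pmatrix},\qquad P=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad H=\tau(E_{23}+E_{32}).
$$

We have $[\,|H|^p]=\tau^pE_{22}$. For fixed $X\succeq I$, Lemmas 2.1 and 2.3 give $Y_H(X)=\tau^p\mathcal D_X^{-1}E_{22}+o(\tau^p)$ as $\tau\downarrow0$. Hence

$$
F(\sigma)=-\tau^p\big(\mathcal D_{X_0+\sigma P}^{-1}P\big)_{22}+o(\tau^p).
$$

At $\sigma=0$, the matrix entry in this formula is $2\ell^{1-p}/p$. As $\ell\to\infty$, the matrix $X_0+P$ has eigenvalues $2+O(\ell^{-1})$ and $\ell+O(1)$. Its unit eigenvectors are $(1,-\ell^{-1})+O(\ell^{-2})$ and $(\ell^{-1},1)+O(\ell^{-2})$. By Lemma 2.1,

$$
\big(\mathcal D_{X_0+P}^{-1}P\big)_{22}=\frac{2\ell^{1-p}}p+\frac{1+o(1)}{p\,2^{p-1}}\,\ell^{-2}+O(\ell^{-p}).
$$

Since $p>2$, this exceeds $2\ell^{1-p}/p$ for large $\ell$. Fix such an $\ell$, and then take $\tau$ small.

*Case 2: $1<p<2$.* We first choose a border $H$ for which

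$$
\omega(y):=\big(|H+yE_{11}|^p\big)_{22}
$$

has $\omega'(0)<0$. For small $\beta>0$, let

$$
H_0=\begin{pmatrix}0&0&s\\0&0&s\\s&s&\beta-1\end{pmatrix},\qquad s=\sqrt{\beta/2}.
$$

Its eigenvalues are $0,\beta,-1$, and its kernel is spanned by $w=(1,-1,0)^T/\sqrt2$. The vector $v=(1,1,0)^T/\sqrt2$ has squared components $1/(1+\beta)$ and $\beta/(1+\beta)$ along the eigenvectors for $\beta$ and $-1$, respectively. Also $E_{11}=\frac12(v+w)(v+w)^T$ and $E_{22}=\frac12(v-w)(v-w)^T$. With $S=vw^T+wv^T$, formula (2) gives

$$
\begin{aligned}
4\langle E_{22},\mathcal D_{H_0}E_{11}\rangle&=\langle vv^T,\mathcal D_{H_0}vv^T\rangle-\langle S,\mathcal D_{H_0}S\rangle\\
&=p\beta^{p-1}-2\beta^{p-1}+O(\beta).
\end{aligned}
$$

This is negative for small $\beta$. By homogeneity, a small positive multiple $H$ of $H_0$ is a border with $\omega'(0)<0$.

Fix $\alpha\ge1$, put $X=\operatorname{diag}(\alpha,\Lambda)$, and let $\Lambda\to\infty$. By Lemma 2.2 with $n=2$, the contractions in the proof of Lemma 2.3 converge uniformly, so their fixed points converge. The same expansion gives

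$$
Y_H(X)\to y(\alpha)E_{11},\qquad\Lambda^{p-1}Y_H(X)_{22}\to\omega(y(\alpha))/p,
$$

where $y=y(\alpha)$ satisfies $y=\Theta\big(\alpha,(|H+yE_{11}|^p)_{11}\big)$. Since $H_{13}\ne0$, we have $y(\alpha)>0$. By Lemma 2.3, $y(\alpha)\to0$ as $\alpha\to\infty$.

As $\omega'(0)<0$, we can choose $1\le\alpha_0<\alpha_1$ such that $\omega_0:=\omega(y(\alpha_0))$ is smaller than $\omega_1:=\omega(y(\alpha_1))$. Choose $t>1$ with $t^{1-p}\omega_1>\omega_0$, and put

$$
X_0=\operatorname{diag}(\alpha_0,\ell),\qquad P=\operatorname{diag}\big(\alpha_1-\alpha_0,(t-1)\ell\big).
$$

As $\ell\to\infty$,

$$
F(1)-F(0)=-\frac{t-1}p\,\ell^{2-p}\big(t^{1-p}\omega_1-\omega_0+o(1)\big)+O(1)\to-\infty.\qquad\square
$$

**Theorem 4.2.** *Consider the $\psi_p$-network for programs with a linear objective and affine constraints.*

(a) *It is universal over products of $\mathcal K^3$ if $1<p<3/2$ or $p>3$. It is not universal over these cones if $p=2$.*

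(b) *For each $n\ge3$ and $p>1$, it is universal over products of $\mathbb S^n_+$ if and only if $p\ne2$.*

**Proof.** In the first three cases we verify the hypothesis of Proposition 4.1. Note that a strict sign of a finite difference of a pointwise limit is eventually shared by the approximating functions.

*Case 1: $n=2$ and $p>3$.* Fix $0<\gamma<(p-3)/3$. In Lemma 3.2(a), take

$$
X_0=\begin{pmatrix}\tau&0\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}s^2+y&s\\s&1\end{pmatrix},\qquad y=\pm\tau^{1+\gamma},\quad s=\tau^{1/2+\gamma},
$$

and let $\tau\downarrow0$. Then $|y|^p\ll s^2\ll|y|\ll\tau$.

For $0<\sigma<1$, the matrix $X_0+\sigma B$ is positive definite, with eigenvalues $\tau(1+o(1))$ and $1+\sigma+o(1)$. A unit eigenvector for the smaller eigenvalue is

$$
n_1=\Big(1+o(1),\ -\frac{\sigma s}{1+\sigma}+o(s)\Big).
$$

The eigenvalues of $B$ are $1+o(1)$ and $O(|y|)$, and a unit eigenvector for the first is $(s+o(s),1+o(1))$. Therefore

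$$
n_1^TBn_1=y(1+o(1)),\qquad n_1^T|B|^pn_1=\frac{s^2(1+o(1))}{(1+\sigma)^2}.
$$

In the formula for $\mathcal D^{-1}_{X_0+\sigma B}$, all terms involving the larger eigenvalue are bounded. Hence

$$
F(\sigma)=-\frac{ys^2\,(1+o(1))}{p\,\tau^{p-1}(1+\sigma)^2}+O(1).
$$

Now $|y|s^2\tau^{1-p}=\tau^{3+3\gamma-p}\to\infty$. So both $(1+\sigma)^{-2}$ and $-(1+\sigma)^{-2}$ are pointwise limits of positive multiples of profiles. Their differences of every order are nonzero, which gives both signs.

*Case 2: $n=2$ and $1<p<3/2$.* Lemma 3.2(a) with $X_0=I$ and $B=-I$ gives the profile $\frac2p(1-\sigma)^{1-p}$. All its derivatives are positive on $(0,1)$.

For negative differences we use Lemma 3.2(c). Put $y=Y_H(\alpha)$ and $z=H+yE_{11}$. As $\alpha\to\infty$, we have $y\to0$ and $(|z|^p)_{11}\to h^p$. Thus

$$
y=\Theta\big(\alpha,(|z|^p)_{11}\big)=(1+o(1))\,h^p\alpha^{1-p}/p.
$$

The eigenvalues of $z$ are $\mu_\pm=\pm h+y/2+O(y^2)$, so

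$$
(|z|^p)_{12}=h\,\theta[\mu_+,\mu_-]=\tfrac p2h^{p-1}y\,(1+o(1)).
$$

It follows that, for $0<s<1$,

$$
h^{-2p}\alpha_0^{p-1}F\big(\sqrt{\alpha_0}\,s/h\big)\to-(1-s^2)^{1-p}\qquad(\alpha_0\to\infty).
$$

The power series of $(1-s^2)^{1-p}$ in $s^2$ has positive coefficients. So all derivatives of the limit are negative on $(0,1)$, as required.

*Case 3: $n\ge3$ and $p\ne2$.* Let $F$ be the profile in Lemma 4.1. Its first differences take both signs. Suppose that $\Delta_h^jF(\sigma)\ge0$ for all $h,\sigma>0$, where $j\ge2$. Then the sequence $\Delta_h^{j-1}F(\sigma+mh)$, $m=0,1,\dots$, is nondecreasing. Its partial sums telescope and are bounded, so none of its terms is positive. Thus $\Delta_h^{j-1}F\le0$ everywhere. The same argument applies with the signs reversed. By induction $F$ is monotone, a contradiction. Hence differences of every order take both signs.

*Case 4: $p=2$.* On second-order and semidefinite cones, $\psi_2$ is differentiable and satisfies $\langle\nabla_X\psi_2,\nabla_z\psi_2\rangle\ge0$, with equality only where $\psi_2=0$ [3,17,18]. These properties pass to products.

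Consider a program with linear data and a nonempty compact feasible set. At an equilibrium of (5),

$$
DX^*\nabla_X\psi_2=0,\qquad\nabla_z\psi_2=DX\,L.
$$

The two partial gradients are therefore orthogonal. So $\psi_2=0$, and then $DX\,L=\nabla_z\psi_2=0$. Compactness of the feasible set makes $DX$ injective, whence $L=0$. Every equilibrium is thus a KKT pair, and Proposition 3.1(b) rules out universality. □

## 5. Illustrative examples

The following examples are consequences of the theorems and involve no computation.

**Example 5.1.** Take $U(x)=-x_1$ and $\varepsilon=1/2$ in any of the universal cases. After the transient, $\dot x_1\ge\kappa/2$ for as long as $x\in D$. The network is built to minimize $\lambda x_1$, yet it crosses the prescribed ball with a steadily increasing objective, while every constraint is strictly satisfied.

**Example 5.2.** Strong convexity and a surjective constraint Jacobian do not remove the traps. Take a linear program given by Theorem 4.2 and Proposition 3.1. Introduce a variable $y\in V$ and consider

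$$
\min\ \lambda x_1+\tfrac\tau2\big(\|x\|^2+\|y\|^2\big)\quad\text{s.t.}\quad X(x)+\tau^2y\in\mathcal K .
$$

Start its network at $(x,y,z)=(q_i,0,0)$. The new variable obeys

$$
\dot y=-\tau^2\big(y-\tau z+\nabla_X\psi_p(X(x)+\tau^2y,z)\big).
$$

While $(x,z)\in D\times Z$, this equation bounds $y$ independently of small $\tau$. The equations for $(x,z)$ then converge uniformly to the original ones as $\tau\to0$. For small $\tau$, the curve $(x,z)$ is therefore a $\delta$-trajectory of the original network, and it remains trapped for all time. As in Proposition 3.1, the trajectory accumulates at a strictly feasible equilibrium at which the gradient of the objective is nonzero. This equilibrium is not a KKT pair.

Over products of $\mathcal K^3$, this program satisfies Assumption 4.1 of [11]. With $p=7/2$, it shows that Lemma 4.1(b) of [11] does not hold as stated. The argument there uses the last assertion of [11, Lemma 3.2] as an inequality for quadratic forms, but a product of two positive semidefinite matrices need not have a nonnegative quadratic form.

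## 6. Concluding remarks

Convexity of a program does not control the motion of its merit-function network. With two nonlinear convex inequalities, no scalar merit function that is $C^1$ near $(1,0)$ prevents the emulation of arbitrary gradient flows. For the generalized FB function, linear data already suffice on products of $\mathcal K^3$ when $p\notin[3/2,3]$, and on products of semidefinite cones of order at least three when $p\neq2$.

These are worst-case results, and they are compatible with local stability at a regular solution. The programs may be badly scaled, and the emulation may be slow. We give no bound on the tolerated error $\delta$, or on the number of blocks in the linear case. It would be useful to know how much of the phenomenon survives under a bound on the conditioning of the data. We also leave open whether the network is universal on linear second-order cone programs for $p\in[3/2,3]\setminus\{2\}$.
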